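# Optimal Estimation from Privatized Data with Hidden Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbounded differential privacy (DP) treats the sample size $n$ as confidential, but an accurate summary says something about $n$ through its accuracy alone. We determine how much. We study the privacy loss $\ell_n$ caused by deleting a uniformly random record, which bounds the log-likelihood ratio between consecutive sample sizes for every population. For $d$ parameters, root-$n$ estimation with $\ell_n\le(\kappa+o(1))/n$ is possible if and only if $\kappa>d/2$. Below this threshold the optimal rate is $n^{-\kappa/d}$. At the threshold the optimal standardized median error is $\sqrt{2\log\log n/n}$. Above it we find the optimal limiting sampling distribution. It is attained by an additive noise whose radial distribution function solves a Fisher–KPP equation, and the mechanism can also satisfy $\epsilon$-DP for any $\epsilon>0$. In high dimension its efficiency tends to $\frac12\big(1+\sqrt{1-d/(2\kappa)}\big)$.

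## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much the output of a mechanism can change between neighboring databases. In *unbounded* DP (Kifer and Machanavajjhala, 2011), a neighbor is obtained by adding or deleting a record, so the sample size is among the protected quantities. This protection is local: $\epsilon$-DP hides a difference of about $1/\epsilon$ records. A curator for whom the count itself is sensitive, such as a number of patients or customers, may want to hide much larger differences.

Awan, Barrientos and Ju (2024) study inference from a private summary $s$ together with a noisy sample size $n_{\mathrm{dp}}$. They show that the budget spent on $n_{\mathrm{dp}}$ can tend to zero without changing the limiting sampling distribution. They also observe in their experiments that the posterior for $n$ draws information from $s$. The budget for $n_{\mathrm{dp}}$ therefore does not measure how well $n$ is protected.

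Several other lines of work touch on this issue. Ordinary DP is compatible with efficient estimation (Smith, 2011), and the unbounded and bounded models have nearly the same minimax error for a mean (Kulesza et al., 2024). A count released with relative error can have a privacy guarantee that improves with its size (Pujol and Desfontaines, 2023; Fitzsimons, 2026). Ratliff and Vadhan (2025) study the leakage of $n$ through running time. Closest to our subject, Axelrod et al. (2022) show that sample means of $n$ and $n+m$ observations from a continuous exponential family are within about $m\sqrt d/n$ in total variation. None of these works asks how small the privacy loss for $n$ can be made by designing the estimator.

Our main questions are: How much must an accurate release reveal about its sample size? Given a limit on this disclosure, what is the best possible sampling distribution? To our knowledge neither has been studied. We obtain the following answers.

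- For $d$ parameters, the critical privacy loss for the sample size is $d/(2n)$. With loss $\kappa/n$ and $\kappa<d/2$, the optimal rate is $n^{-\kappa/d}$.
- At $\kappa=d/2$ the optimal error follows an iterated logarithm law, whose constant we determine.
- For $\kappa>d/2$ we construct one noise distribution that asymptotically maximizes the probability of every standardized error ball, among all mechanisms.
- Full efficiency is possible if $n$ times the loss may diverge, however slowly, and impossible if it is bounded. We compute the efficiency in closed form in high dimension.

**Organization:** Section 2 defines the privacy loss for the sample size and sets up the estimation problem. Section 3 treats budgets up to the threshold, and Section 4 treats budgets above it. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries and problem setup

### 2.1 Differential privacy and size loss

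A mechanism $M$ assigns a distribution $M(x)$ to each database $x\in\bigcup_{n\ge1}\mathscr X_1^n$. We assume that it ignores the order of the records, which can be arranged by shuffling them. Write $x_{-i}$ for $x$ without record $i$. Let $D(P,Q)$ be the least $\epsilon$ such that $e^{-\epsilon}Q\le P\le e^\epsilon Q$.

**Definition 2.1.** The *individual loss* and the *size loss* of $M$ at $n$ are
$$e_n=\sup_{x\in\mathscr X_1^{n+1}}\max_i D\big(M(x),M(x_{-i})\big),\qquad \ell_n=\sup_{x\in\mathscr X_1^{n+1}}D\Big(M(x),\frac1{n+1}\sum_{i=1}^{n+1}M(x_{-i})\Big).$$

Unbounded $\epsilon$-DP means $\sup_ne_n\le\epsilon$. The size loss deletes a random record instead of the worst one, so $\ell_n\le e_n$. Neither loss increases under post-processing. The next lemma explains the name.

**Lemma 2.2.** *Let $n<m$, let $x_1,\dots,x_m$ be exchangeable, and let $W$ be a symmetric function of them. If $s_j\sim M(x_{1:j})$, then the laws of $(W,s_n)$ and $(W,s_m)$ are within $\ell_n+\dots+\ell_{m-1}$ in $D$.*

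In particular, the sampling distributions in any i.i.d. model satisfy
$$D\big(p(s\mid\theta,n+1),\,p(s\mid\theta,n)\big)\le\ell_n.\tag{1}$$
Randomly ordering a fixed database shows that $\ell_n$ is the least such bound that holds for all exchangeable populations. It is thus a guarantee of Pufferfish type (Kifer and Machanavajjhala, 2014), with the sample size as the secret. Random neighbors also appear in Hall et al. (2013) and Feldman and Steinke (2018). Those definitions compare $M(x)$ with each neighbor separately, whereas $\ell_n$ compares it with their mixture.

**Definition 2.3.** A mechanism is *$\kappa$-hiding* if $\ell_n\le\kappa/n+r_n$ for finite $r_n\ge0$ with $r_n=o(1/n)$. It is *strictly $\kappa$-hiding* if also $\sum_nr_n<\infty$.

For a $\kappa$-hiding mechanism and fixed $c>1$, the likelihood ratio between sample sizes $n$ and $cn$ is at most $c^{\kappa}+o(1)$, even for an observer who knows the population. The corresponding bound from $\epsilon$-DP is $e^{\epsilon(c-1)n}$.

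**Example 2.4.** Awan et al. (2024, Section 3.1) consider two mechanisms for binary data. The Laplace mechanism for the sum has $\ell_n=\epsilon$, as the database of all ones shows. The KNG mechanism (Reimherr and Awan, 2019) has density proportional to $\exp(-\epsilon n|\bar x-s|/2)$ on $[0,1]$. The database of all zeros and outputs near $1$ give $\ell_n\ge\epsilon/2-o(1)$. So neither mechanism has vanishing size loss, even when $n_{\mathrm{dp}}$ is withheld.

### 2.2 Problem setup

The records are i.i.d., and the target is $\theta\in\mathbb R^d$. By post-processing, we may take the output $s$ to be the analyst's estimate. Our mechanisms work under A1, and our lower bounds hold under A2.

- **A1:** The population $P$ is arbitrary and $\theta=g(\mathbb E_Pt)$. Here $t:\mathscr X_1\to\mathbb R^q$ is bounded, and $g$ is $C^3$ near the closed convex hull of its range. Put $\Sigma=\dot g\,\mathrm{Cov}_P(t)\,\dot g^\top$, where $\dot g$ is the Jacobian at $\mathbb E_Pt$. Let $\hat\theta$ and $\hat\Sigma$ be the plug-in estimates.
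- **A2:** The population belongs to a minimal $d$-dimensional exponential family with densities $p_\theta$, where $\theta$ ranges over an open set $\Theta$. The map from $\theta$ to the natural parameter is a $C^2$ diffeomorphism onto an open set. Let $\Sigma=\Sigma_\theta$ be the inverse Fisher information. Fix a ball $B$ with $\bar B\subset\Theta$, and let $\mathbb P_B$ denote probability when $\theta$ is uniform on $B$.

When $\Sigma$ is nonsingular, the *standardized error* is
$$\mathrm{err}_n=\sqrt n\,\big|\Sigma^{-1/2}(s-\theta)\big|.$$

**Remark 2.5.** Bernoulli and multinomial models satisfy both assumptions, with the same $\Sigma$. More generally, take any $P$ in A1 with nonsingular $\Sigma$ and tilt it by $\exp(\xi^\top\dot g\,t)$. The map $\xi\mapsto\theta$ has derivative $\Sigma$ at zero, so this gives a family as in A2 whose inverse information at $P$ is $\Sigma$. Since $B$ can be arbitrarily small, our lower bounds are local minimax bounds for A1.

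Throughout, $G\sim N(0,I_d)$ is independent of everything else. Our mechanisms are built from
$$s=\hat\theta+n^{-1/2}\big\{(\hat\Sigma+\eta I)^{1/2}K_n+\eta^{1/2}G\big\},\tag{2}$$
where $\eta>0$ is a regularization constant and $K_n$ is independent noise with density $k_n$. Deleting a random record has two effects of order $1/n$ on (2). It changes the scale of the noise, and it perturbs the center by an essentially mean-zero amount. These give the two terms of the operator
$$Ak=\nabla\cdot(uk)-\Delta k .$$
Lemma A.1 shows that a sufficiently regular density with $|Ak|\le2\kappa k$ gives a $\kappa$-hiding mechanism.

**Problem of Interest:** For each $\kappa>0$, find the smallest asymptotic error of a $\kappa$-hiding mechanism. Our lower bounds cover all mechanisms, whether or not they have the form (2).

## 3 Convergence rates up to the critical budget

We begin with budgets that are too small for the parametric rate.

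**Theorem 3.1.** *Let $0<\kappa<d/2$.*

1. *Under A1, some strictly $\kappa$-hiding mechanism has $s-\theta=O_p(n^{-\kappa/d})$ for every $P$.*
2. *Under A2, for every strictly $\kappa$-hiding mechanism there is a constant $C$ such that $\mathbb P_B(|s-\theta|\le r)\le Cn^\kappa r^d$ for all $n$ and $r$. This remains true if $\ell_n$ is replaced by the supremum over $\theta\in B$ of the left side of (1).*

Part 2 is a volume argument in the style of Hardt and Talwar (2010), applied along the sample size. Locating $d$ parameters to within $n^{-1/2}$ conveys about $\frac d2\log n$ nats (Clarke and Barron, 1990), and the accumulated size loss must be at least this large. Its increments are $d/(2n)$.

At $\kappa=d/2$ the volume bound would allow root-$n$ estimation. The next result shows that the true error is slightly larger.

**Theorem 3.2.** *Let $E_n(c)$ be the event $\{\mathrm{err}_n\le c\sqrt{2\log\log n}\}$.*

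1. *Under A1, for every $c>1$ and $\sigma>0$, some strictly $(d/2)$-hiding mechanism has $\liminf_n\mathbb P(E_n(c))>1/2$ for every $P$ with $\Sigma\succeq\sigma I$.*
2. *Under A2, for every $c<1$, every strictly $(d/2)$-hiding mechanism has $\liminf_n\mathbb P_B(E_n(c))\le1/2$.*

An iterated logarithm usually reflects repeated looks at the data (Robbins, 1970). Here there is only one release, but the privacy constraint ties its distribution to the releases that would have been made at all other sample sizes.

## 4 Sampling distributions above the critical budget

### 4.1 The optimal noise

As with the canonical noise distributions of Awan and Vadhan (2023), we look for a noise that makes the privacy constraint tight. We require $Ak=2\kappa k$ inside a ball and $Ak=-2\kappa k$ outside it. The relevant radial solutions are
$$f_{\rm in}(r)={}_1F_1\big(\tfrac d2-\kappa;\tfrac d2;\tfrac{r^2}2\big),\qquad f_{\rm out}(r)=\mathsf U\big(\tfrac d2+\kappa,\tfrac d2,\tfrac{r^2}2\big),$$
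where ${}_1F_1$ and $\mathsf U$ are the confluent hypergeometric functions of Kummer and Tricomi.

**Lemma 4.1.** *Let $\kappa>d/2$. There is an $R>0$, smaller than the first zero of $f_{\rm in}$, at which $f_{\rm in}$ and $f_{\rm out}$ have the same logarithmic derivative. Let $K$ have density*
$$k(u)\propto\begin{cases}f_{\rm in}(|u|)/f_{\rm in}(R),&|u|\le R,\\ f_{\rm out}(|u|)/f_{\rm out}(R),&|u|>R.\end{cases}$$
*Then $k(u)\sim C|u|^{-d-2\kappa}$ at infinity, and $R$ is the median of $|K|$. The distribution function $F$ of $|K|$ satisfies*
$$F''-\Big(r+\frac{d-1}r\Big)F'+2\kappa\min(F,1-F)=0.\tag{3}$$

Equation (3) is a stationary Fisher–KPP equation. For a concrete case, take $\kappa=d/2+1$. Then $f_{\rm in}(r)=1-r^2/d$, so $k$ is a parabolic cap joined to polynomial tails. For $d=1$ the junction is at $R\approx0.56$.

### 4.2 Optimality

**Theorem 4.2.**

1. *Let $\kappa>d/2$ and $\epsilon>0$. Under A1, there is a $\kappa$-hiding mechanism satisfying unbounded $\epsilon$-DP such that, for every $P$,*
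$$\sqrt n(s-\theta)\overset d\to\Sigma^{1/2}(G+K).$$
2. *Let $\kappa>d/2$. Under A2, every $\kappa$-hiding mechanism satisfies*
$$\limsup_n\mathbb P_B(\mathrm{err}_n\le r)\le\mathbb P(|G+K|\le r)\quad\text{for all }r>0.$$
3. *Let $\kappa\le d/2$. Under A2, every $\kappa$-hiding mechanism satisfies $\mathbb P_B(\mathrm{err}_n\le r)\to0$ for all $r>0$.*

Since the bound holds at every radius, the same noise is optimal for every bounded increasing loss of the standardized error. This parallels the universal optimality of geometric noise for counts (Ghosh et al., 2012). Part 2 does not assume $\epsilon$-DP, so once the sample size is hidden, protecting individuals has no further asymptotic cost.

**Corollary 4.3.** *Under A2, no mechanism with $\ell_n=O(1/n)$ has $\sqrt n(s-\theta)\overset d\to N(0,\Sigma)$ for all $\theta\in B$. Under A1, for every sequence $\omega_n\to\infty$, some mechanism has this limit for all $P$ and has $\ell_n\le\omega_n/n$ for large $n$.*

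**Remark 4.4.** Valid inference remains possible. Let $L$ be Laplace with scale $1/\kappa'$, and also release $n_{\mathrm{dp}}=(n+n_1)e^L$ for a constant $n_1\ge0$. This adds at most $\kappa'/(n+n_1)$ to both $e_n$ and $\ell_n$. If $\Sigma=\Sigma_\theta$ is a known, continuous, nonsingular function of $\theta$, then
$$\sqrt{n_{\mathrm{dp}}}\;\Sigma_s^{-1/2}(s-\theta)\overset d\to e^{L/2}(G+K).$$
The limit is known, so $(s,n_{\mathrm{dp}})$ gives asymptotically exact confidence ellipsoids while being $(\kappa+\kappa')$-hiding.

### 4.3 Efficiency in high dimension

**Proposition 4.5.** *Let $d\to\infty$ with $\kappa/d>1/2$ fixed. Then*
$$\frac{\mathbb E|G|^2}{\mathbb E|G+K|^2}\to\frac12\Big(1+\sqrt{1-\frac d{2\kappa}}\Big).$$

Efficiency is zero up to the threshold, so in high dimension it jumps from $0$ to $1/2$ at $\kappa=d/2$. It is about $85\%$ at $\kappa=d$ and $93\%$ at $\kappa=2d$.

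## 5 Discussion

The budget for a noisy count can be made as small as we like, but the total disclosure about $n$ cannot. Each parameter estimated at the root-$n$ rate costs at least $1/(2n)$. This is far smaller than the constant loss in Example 2.4, and in high dimension a small multiple of it recovers most of the efficiency.

Our results are asymptotic, and the optimality in Theorem 4.2 concerns losses that depend on the standardized error. The location of the threshold and the rates below it also hold when only the sampling distributions in (1) are constrained. The lower bounds in Theorems 3.2 and 4.2 use the stronger Definition 2.1. We have not proved a composition theorem for two data-dependent releases, so several estimates should be released jointly, with $d$ their total dimension.

Finally, we have treated only pure DP. We expect other privacy definitions, such as Gaussian DP, to replace $\min(F,1-F)$ in (3) by another concave function. We leave this open.

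## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Awan, J., Barrientos, A. F. and Ju, N. (2024). Statistical inference for privatized data with unknown sample size. arXiv:2406.06231.
- Awan, J. and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. *Ann. Statist.* 51.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Brezis, H. and Oswald, L. (1986). Remarks on sublinear elliptic equations. *Nonlinear Anal.* 10.
- Clarke, B. and Barron, A. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 13.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
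- Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Fitzsimons, J. (2026). Better privacy guarantees for larger groups. arXiv:2607.14406.
- Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41.
- Hall, R., Rinaldo, A. and Wasserman, L. (2013). Random differential privacy. *J. Privacy and Confidentiality* 4.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Kifer, D. and Machanavajjhala, A. (2011). No free lunch in data privacy. *SIGMOD*.
- Kifer, D. and Machanavajjhala, A. (2014). Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.* 39.
- Kulesza, A., Suresh, A. T. and Wang, Y. (2024). Mean estimation in the add-remove model of differential privacy. *ICML*.
- Pujol, D. and Desfontaines, D. (2023). Open problem: better privacy guarantees for larger groups. DifferentialPrivacy.org.
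- Ratliff, Z. and Vadhan, S. (2025). Securing unbounded differential privacy against timing attacks. arXiv:2506.07868.
- Reimherr, M. and Awan, J. (2019). KNG: the K-norm gradient mechanism. *NeurIPS*.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Proofs and technical lemmas

Constants may change from line to line. They never depend on $n$, the database or the output.

### A.1 Conditions for hiding the sample size

**Proof of Lemma 2.2.** Apply the definition of size loss $m-n$ times. This shows that $M(x_{1:m})$ is within $\ell_n+\dots+\ell_{m-1}$ of the average of $M(x_I)$ over subsets $I$ of size $n$. Now integrate over the data. By exchangeability and the symmetry of $W$, every $I$ gives the same joint law with $W$. ∎

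**Lemma A.1.** *Assume A1. For large $n$, let $k_n$ be positive densities with locally Lipschitz gradients. Suppose that, almost everywhere,*
$$(1+|u|)|\nabla k_n|\le Ck_n,\qquad(1+|u|)^2|\nabla^2k_n|\le Ck_n\log n,\qquad|k_{n+1}-k_n|\le Ck_{n+1}/n,\tag{4}$$
*and that, for some $\alpha_n=O(1/n)$,*
$$\Big|k_{n+1}-k_n+\frac1{2n}Ak_{n+1}\Big|\le\alpha_nk_{n+1}.\tag{5}$$
*Set $k_n=k_{n_0}$ for $n<n_0$, with $n_0$ large. Then (2) has $\ell_n\le\alpha_n+O(n^{-3/2})$ and $e_n=O(n^{-1/2})$.*

*Proof.* The matrix $V=\hat\Sigma+\eta I$ lies in a compact convex set of positive definite matrices. Write $f^V(u)=(\det V)^{-1/2}f(V^{-1/2}u)$, let $\gamma$ be the $N(0,\eta I)$ density, and put $p_n(u;V)=(k_n^V*\gamma)(u)$. The output density is $n^{d/2}p_n(\sqrt n(s-\hat\theta);V)$.

By (4), both $(1+|u|)|\nabla k_n^V|$ and $|\partial_Vk_n^V|$ are $O(k_n^V)$. The corresponding second derivatives are $O(k_n^V\log n)$. In particular $\log k_n^V$ is uniformly Lipschitz, so the convolution of $k_n^V$ with $(1+|v|)^3\gamma(v)$ is $O(p_n)$. Placing the $u$-derivatives on $\gamma$ or on $k_n^V$ as appropriate gives, for $0\le j\le3$,
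$$|\nabla^jp_n|+|\partial_V\nabla^jp_n|+|u||\nabla p_n|=O(p_n),$$
$$|\partial_V^2p_n|+|u|^2|\nabla^2p_n|=O(p_n\log n),\qquad|\nabla^2(p_{n+1}-p_n)|=O(p_n/n).$$
Thus $\log p_n$ is Lipschitz in $u$, in $V$, and in the logarithm of a dilation of $u$. It follows that every $e_n$ is finite, and that the Taylor remainders below can be bounded using the value of $p_n$ at the base point.

Fix a database of size $n+1$, with statistics $\bar t,\hat\theta,\hat\Sigma$, and put $w_i=\dot g(\bar t)(t(x_i)-\bar t)$. The $w_i$ have average zero and average outer product $\hat\Sigma$. Deleting record $i$ changes $\hat\theta$ by $-w_i/n+O(n^{-2})$. It changes $\hat\Sigma$ by $O(1/n)$. These last changes have average $O(n^{-2})$, because $\hat\Sigma$ is a $C^2$ function of the sample mean of $(t,tt^\top)$. The Lipschitz bounds now give $e_n=O(n^{-1/2})$.

Put $u=\sqrt n(s-\hat\theta)$ and evaluate all functions at $(u;V)$. After division by $n^{d/2}$, the average of the densities of the $M(x_{-i})$ is
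$$p_n+\frac1{2n}\operatorname{tr}(\hat\Sigma\nabla^2p_{n+1})+O(n^{-3/2}p_n),$$
while the density of $M(x)$ is
$$p_{n+1}+\frac1{2n}\nabla\cdot(up_{n+1})+O(n^{-3/2}p_n).$$
Since $u\gamma=-\eta\nabla\gamma$, we have $\nabla\cdot\{u(f*\gamma)\}=\{\nabla\cdot(uf)-\eta\Delta f\}*\gamma$. Hence
$$\nabla\cdot(up_{n+1})-\operatorname{tr}(\hat\Sigma\nabla^2p_{n+1})=\{\nabla\cdot(uk_{n+1}^V)-\operatorname{tr}(V\nabla^2k_{n+1}^V)\}*\gamma=(Ak_{n+1})^V*\gamma .$$
By (5), the two densities differ by at most $\{\alpha_n+O(n^{-3/2})\}p_{n+1}$. Both equal $\{1+O(1/n)\}p_{n+1}$, which proves the bound on $\ell_n$. ∎

**Proof of Lemma 4.1.** For $k(u)=y(z)$ with $z=|u|^2/2$, the equation $Ak=\pm2\kappa k$ is Kummer's equation
$$zy''+(b-z)y'-ay=0,\qquad b=d/2,\quad a=d/2\mp\kappa .$$
We use the following facts (DLMF, Chapter 13). For $a<0<b$, the function ${}_1F_1(a;b;\cdot)$ is entire, equals $1$ at zero, and has a positive zero. For $a,b>0$, the function $\mathsf U(a,b,\cdot)$ is positive, has derivative $-a\mathsf U(a+1,b+1,\cdot)$, and is asymptotic to $z^{-a}$ at infinity. Its logarithmic derivative tends to $-\infty$ as $z\downarrow0$.

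So $f_{\rm in}/f_{\rm out}$ increases near zero and vanishes at the first zero of $f_{\rm in}$. It has a critical point $R$ in between. The resulting $k$ is positive, has a locally Lipschitz gradient, and has the stated tail. The derivative formula also shows that $(1+|u|)^j|\nabla^jk|\le Ck$ for $j=1,2$.

By the divergence theorem,
$$\int_{|u|\le r}Ak=-F''+\Big(r+\frac{d-1}r\Big)F',$$
which is $O(r^{-2\kappa})$ at infinity. Therefore $2\kappa F(R)-2\kappa\{1-F(R)\}=0$, so $F(R)=1/2$. The integral then equals $2\kappa\min(F,1-F)$, which is (3). ∎

The next lemma adapts the classical comparison argument for concave nonlinearities (see Brezis and Oswald, 1986). It also shows that Lemma 4.1 determines $F$ uniquely. Write $J(p)=\min(p,1-p)$ and $b(r)=r+(d-1)/r$.

**Lemma A.2.** *Let $H:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous, with $H(r)\le Cr^d$. Suppose that $H''-bH'+2\kappa J(H)\ge0$ as a distribution. If $\kappa>d/2$, then $H\le F$. If $\kappa\le d/2$, then $H=0$.*

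*Proof.* Put $w=r^{1-d}e^{-r^2/2}$. Then $(wH')'+2\kappa wJ(H)$ is a nonnegative measure. So $H'$ has locally bounded variation and $H$ is continuous.

If $\kappa>d/2$, set $f=F$ and $c(r)=2\kappa J(F)/F$. Otherwise set $f=r^d$ and $c(r)=d$. In both cases $(wf')'=-cwf$. The ratio $v=H/f$ is bounded, and
$$(wf^2v')'=f(wH')'-H(wf')'\ge wf\{cH-2\kappa J(H)\}.\tag{6}$$
The variable $\zeta(r)=\int_1^r(wf^2)^{-1}$ ranges over all of $\mathbb R$, since $wf^2\asymp r^{d+1}$ at zero and $wf^2\to0$ at infinity.

If $\kappa>d/2$, the right side of (6) is nonnegative where $v>1$, because $J(p)/p$ is nonincreasing. Thus $\max(v,1)$ is a bounded convex function of $\zeta$, and hence is constant. Its limit at infinity is $1$, so $v\le1$.

If $\kappa\le d/2$, the right side of (6) is nonnegative everywhere. Then $v$ itself is bounded and convex in $\zeta$, and it tends to $0$ at infinity. So $v=0$. ∎

### A.2 Main technical results

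We use three standard facts under A2. First,
$$\int\sup_{\theta\in B}p_\theta(x)\,dx<\infty,\tag{7}$$
where $dx$ is the dominating measure. This holds because a compact set of interior natural parameters lies in a polytope of natural parameters.

Second, let $\tilde\theta_n$ be the maximum likelihood estimator over $\bar B$, and put $\tilde\Sigma_n=\Sigma_{\tilde\theta_n}$. Then
$$\tilde\theta_n=\theta+\frac1n\sum_{i\le n}\psi_\theta(x_i)+o_p(n^{-1/2}),\tag{8}$$
where $\psi_\theta$ has mean zero and covariance $\Sigma_\theta$.

Third, we use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), integrated over $\theta\in B$. It states that the conditional law of $\sqrt n\,\tilde\Sigma_n^{-1/2}(\theta-\tilde\theta_n)$ given $x_{1:n}$ converges to $N(0,I)$ in total variation, in $\mathbb P_B$-probability.

**Proof of Theorem 3.1.** 1. Let $\sigma_n=n^{1/2-\kappa/d}$ and $k_n(u)\propto(1+|u|^2/\sigma_n^2)^{-d}$. Direct differentiation gives (4), together with
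$$|\nabla\cdot(uk_n)|\le dk_n,\qquad|\Delta k_n|\le C\sigma_n^{-2}k_n .$$
The derivative of $k_n$ with respect to $\log\sigma_n$ is $-\nabla\cdot(uk_n)$, and the second derivative is $O(k_n)$. Hence
$$k_{n+1}-k_n+\frac1{2n}Ak_{n+1}=\frac\kappa{dn}\nabla\cdot(uk_{n+1})+O(n^{-1}\sigma_n^{-2}k_{n+1}).$$
By Lemma A.1, mechanism (2) is strictly $\kappa$-hiding. Its error is $O_p(\sigma_n/\sqrt n)=O_p(n^{-\kappa/d})$.

2. Iterating (1) gives $p(\cdot\mid\theta,n)\le Cn^\kappa p(\cdot\mid\theta,1)\le Cn^\kappa\nu$, where $\nu=\int M(x)\sup_{\theta\in B}p_\theta(x)\,dx$. This measure is finite by (7). By Fubini's theorem, $\int_B\nu(|s-\theta|\le r)\,d\theta\le Cr^d$. ∎

**Proof of Theorem 3.2, part 1.** Define
$$Z(r)=r\int_0^1v^{d-1}e^{r^2(1-v^2)/2}\,dv .$$
This function solves $Z'+\{(d-1)/r-r\}Z=1$, and $Z(r)\sim Cr^{1-d}e^{r^2/2}$ at infinity. Also $Z(r)/r$ is increasing, and $Z'\ge Z$ for large $r$. Hence $\int_0^rZ\le CZ(r)$ for all $r$.

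Fix $a\in(d,2d)$ and set
$$\lambda_n=\frac1{\log n\,(\log\log n)^2},\qquad z_n(r)=\min\{\lambda_nZ(r),a/r\},\qquad k_n(u)\propto\exp\Big(-\int_0^{|u|}z_n\Big).$$
The two branches of $z_n$ meet at a radius $R_n\sim\sqrt{2\log\log n}$, and $z_n\le a/\max(r,R_n)$. On $(0,R_n)$, both $z_n'$ and $z_n/r$ are uniformly bounded. Beyond $R_n$ they are $O(r^{-2})$. This gives the first two bounds in (4). Moreover,
$$\frac{Ak_n}{k_n}=d+z_n'+\Big(\frac{d-1}r-r\Big)z_n-z_n^2=\begin{cases}d+\lambda_n-z_n^2,&r<R_n,\\ d-a+O(R_n^{-2}),&r>R_n.\end{cases}$$

Let $\nu_n=\lambda_n/\lambda_{n+1}-1$, which is $O(1/(n\log n))$. Then $0\le z_n-z_{n+1}\le\nu_nz_{n+1}1\{r\le R_{n+1}\}$. Integrating, and noting that the normalizing integral increases with $n$, gives
$$-C\nu_n\le\log(k_{n+1}/k_n)\le C\nu_nz_{n+1}\big(\min(r,R_{n+1})\big).$$
This proves the last bound in (4).

Now divide the expression inside the absolute value in (5) by $k_{n+1}$. For $r>R_{n+1}$ the result has absolute value $(a-d+o(1))/(2n)<d/(2n)$. For $r<R_{n+1}$ it is positive for large $n$, and is at most
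$$\frac{d+\lambda_{n+1}}{2n}+C\nu_nz_{n+1}-\frac{z_{n+1}^2}{2n}\le\frac d{2n}+\frac{\lambda_{n+1}}{2n}+\frac{C^2n\nu_n^2}2 .$$
The last two terms are summable and $o(1/n)$. So (2) is strictly $(d/2)$-hiding.

Since $\int_0^{R_n}z_n\le Ca/R_n\to0$, the vector $K_n/R_n$ converges in distribution to a vector $K_*$ with density proportional to $\min(1,|u|^{-a})$. For $1<c'<c$,
$$\mathbb P(|K_*|>c')=(d/a)(c')^{d-a},$$
which is less than $1/2$ when $a$ is close to $2d$. Choosing $\eta$ with $c'\sqrt{1+\eta/\sigma}<c$ completes the proof. ∎

**Proof of Theorem 3.2, part 2.** Work under $\mathbb P_B$, with $s_n\sim M(x_{1:n})$. Let $\pi_n$ be the posterior density of $\theta$ given $x_{1:n}$, and put $a_n=\mathbb E\pi_n(s_n)$. By (7), $a_1<\infty$. For fixed $s$, the sequence $\pi_n(s)$ is a martingale. Therefore $Y_n=\pi_{n+1}(s_n)$ has mean $a_n$.

Let $\delta_n=d/(2n)+r_n$, with $r_n$ from Definition 2.3. By Lemma 2.2, the laws of $Y_n$ and $\pi_{n+1}(s_{n+1})$ are within $\delta_n$ in $D$. For every $L>0$,
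$$\begin{aligned}a_{n+1}-L&\le e^{\delta_n}\mathbb E(Y_n-L)_+-e^{-\delta_n}\mathbb E(L-Y_n)_+\\&\le e^{\delta_n}(a_n-L)+2(e^{\delta_n}-1)L\,\mathbb P_B(Y_n<L).\end{aligned}$$
Equivalently,
$$a_{n+1}\le e^{\delta_n}a_n-(e^{\delta_n}-1)L\{1-2\mathbb P_B(Y_n<L)\}.\tag{9}$$

Suppose that $\liminf_n\mathbb P_B(E_n(c))>1/2+2\tau$ for some $c<1$ and $\tau>0$. Conditioning on the data shows that
$$\mathbb P_B\big(\pi_{n+1}(\theta)<c_0n^{d/2},\ |\theta-\tilde\theta_{n+1}|\le C_0/\sqrt n\big)\le Cc_0C_0^d .$$
Choose $C_0$ large and then $c_0$ small. For large $n$ we obtain $\pi_{n+1}(\theta)\ge c_0n^{d/2}$ with probability at least $1-\tau$.

The log-likelihood has gradient $O_p(\sqrt n)$ at $\theta$. Its Hessian is $-n\{\Sigma_\theta^{-1}+o_p(1)\}$, uniformly on shrinking neighborhoods of $\theta$. So on $E_n(c)$, outside an event of vanishing probability, $s_n\in B$ and
$$\log\frac{\pi_{n+1}(s_n)}{\pi_{n+1}(\theta)}\ge-\{c^2+o_p(1)\}\log\log n\ge-\log\log n .$$
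Thus $L=c_0n^{d/2}/\log n$ satisfies $\mathbb P_B(Y_n<L)\le1/2-\tau$ for large $n$.

Put $b_n=\exp(-\sum_{j<n}\delta_j)$, so that $b_n\asymp n^{-d/2}$. Inequality (9) gives, for some $c_1>0$ and all large $n$,
$$b_{n+1}a_{n+1}\le b_na_n-\frac{c_1}{n\log n}.$$
The subtracted terms have infinite sum, which contradicts $a_n\ge0$. ∎

**Proof of Theorem 4.2, part 1.** Let $M^{(j)}$ be mechanism (2) with $k_n=k$ and $\eta=1/j$. By Lemma A.1 and the proof of Lemma 4.1, it is $\kappa$-hiding and has $e_n\to0$. Up to constants depending on $j$, its density is
$$n^{d/2}(1+\sqrt n|s-\hat\theta|)^{-d-2\kappa}.\tag{10}$$
We combine these mechanisms by mixing, with weights that depend on $n$. When the weights are held fixed, each loss of a mixture is at most the largest corresponding loss of its components. So it remains to bound the effect of changing the weights.

For $n\le N$, output a draw from $k$, ignoring the data. For $N<n\le2N$, mix this with $M^{(1)}$, raising the log-odds of $M^{(1)}$ in equal steps from $-\sqrt N$ to $\sqrt N$. Then use $M^{(1)}$ alone. By (10) and the boundedness of $\hat\theta$, the ratio of the two densities lies in $[N^{-C},N^C]$ over this range. Every change of weight, including the first and last, therefore changes the density by a factor $1+O(N^{-1/2})$. For large $N$, this mechanism is $(\epsilon/2)$-DP.

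By (10), the densities of $M^{(j)}$ and $M^{(j+1)}$ have ratio in $[1/C_j,C_j]$ for all $n$. Move the weight from the former to the latter in steps of at most $1/(jC_jn)$. This takes finitely many steps, since the harmonic series diverges, and each step costs $O(1/(jn))$. Start the $j$th transition after the previous one has ended, and late enough that both components have $n\ell_n\le\kappa+1/j$ and the total individual loss stays below $\epsilon$.

The resulting mechanism is $\kappa$-hiding and $\epsilon$-DP. For large $n$ it has the form (2) with a randomized $\eta$ that tends to zero. The limit follows from the delta method and Slutsky's theorem. ∎

**Proof of Theorem 4.2, parts 2 and 3.** Work under $\mathbb P_B$, and put
$$U_n=\sqrt n\,\tilde\Sigma_n^{-1/2}(s_n-\tilde\theta_n).$$
Let $H$ be the right-continuous version of $r\mapsto\limsup_n\mathbb P_B(|U_n|\le r)$. Let $\mu$ be the rotation-invariant subprobability measure with $\mu(|u|\le r)=H(r)$. Suppose that $\Psi$ is continuous, radial, nonincreasing in $|u|$, and vanishes at infinity. Writing it as a mixture of indicators of balls and applying the reverse Fatou lemma gives
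$$\limsup_n\mathbb E\Psi(U_n)\le\int\Psi\,d\mu .\tag{11}$$
By Anderson (1955), the functions $u\mapsto\mathbb P(|c_1u+c_2G|\le r)$ with $c_1,c_2>0$ have these properties.

*Step 1: comparing two sample sizes.* Fix $h>0$. Let $m\to\infty$ and $n=\lfloor e^{-h}m\rfloor$. By (8),
$$\tilde\theta_m-\tilde\theta_n=\Big(1-\frac nm\Big)(\theta-\tilde\theta_n)+\frac1m\sum_{n<i\le m}\psi_\theta(x_i)+o_p(m^{-1/2}).$$
Apply the Bernstein–von Mises theorem to the first term. Apply the central limit theorem to the second, conditionally on $(\theta,x_{1:n})$. It follows that the conditional law of
$$W_m=\sqrt m\,\tilde\Sigma_n^{-1/2}(\tilde\theta_n-\tilde\theta_m)$$
given $x_{1:n}$ converges weakly, in probability, to a centered normal law. Its covariance is
$$\{(1-e^{-h})^2e^h+(1-e^{-h})\}I=(e^h-1)I .$$
Weak convergence to a nonsingular normal law is uniform over balls. Conditioning also on $s_n$ does not change this conditional law.

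We have $\sqrt m\,\tilde\Sigma_n^{-1/2}(s_n-\tilde\theta_m)=\sqrt{m/n}\,U_n+W_m$, with $m/n\ge e^h$. Also $\tilde\Sigma_n^{-1/2}\tilde\Sigma_m^{1/2}\to I$ in probability. Using (11) at a radius slightly larger than $r$, and letting that radius decrease to $r$, gives
$$\limsup_m\mathbb P_B\big(\sqrt m\,|\tilde\Sigma_m^{-1/2}(s_n-\tilde\theta_m)|\le r\big)\le H_h(r),$$
where
$$H_h(r)=\int\mathbb P\big(|e^{h/2}u+\sqrt{e^h-1}\,G|\le r\big)\,\mu(du).$$

The statistic $\tilde\theta_m$ is symmetric, and $\ell_n+\dots+\ell_{m-1}\le\kappa h+o(1)$. We may therefore use Lemma 2.2 to replace $s_n$ by $s_m$, both in this event and in its complement. Since $H_h$ is continuous, we obtain
$$H\le\min\{e^{\kappa h}H_h,\ 1-e^{-\kappa h}(1-H_h)\}\le H_h+(e^{\kappa h}-1)J(H_h).\tag{12}$$
Taking $h=1$ shows that $H(r)\le Cr^d$.

*Step 2: letting $h\downarrow0$.* Let $0\le\phi\in C_c^\infty(0,\infty)$, and put $\Phi(u)=\int_{|u|}^\infty\phi$. Then $\Phi\in C_c^\infty(\mathbb R^d)$ and
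$$\int\phi H_h\,dr=\int\mathbb E\,\Phi\big(e^{h/2}u+\sqrt{e^h-1}\,G\big)\,\mu(du).$$
The expectation is given by the diffusion semigroup with generator $\frac12(\Delta+u\cdot\nabla)$. So the right derivative of this expression at $h=0$ is $-\frac12\int(\phi'+b\phi)\,dH$. Also $H_h\to H$ almost everywhere. Multiply (12) by $\phi/h$, integrate, and let $h\downarrow0$. This gives
$$0\le-\int(\phi'+b\phi)\,dH+2\kappa\int\phi J(H)\,dr,$$
which is the distributional inequality in Lemma A.2. Hence $H\le F$ if $\kappa>d/2$, and $H=0$ otherwise.

*Step 3: returning to the parameter.* Let $\Psi(u)=\mathbb P(|u+G|\le r)$. Given the data, $s_n$ and $\theta$ are independent. The Bernstein–von Mises theorem, the consistency of $\tilde\Sigma_n$, and (11) give
$$\limsup_n\mathbb P_B(\mathrm{err}_n\le r)\le\int\Psi\,d\mu .$$
If $H\le F$, the right side is at most $\mathbb E\Psi(K)=\mathbb P(|G+K|\le r)$. If $H=0$, it is zero. ∎

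**Proof of Corollary 4.3.** We have $\mathbb P(|u+G|\le r)<\mathbb P(|G|\le r)$ for $u\ne0$. So the first claim follows from parts 2 and 3 of Theorem 4.2 and dominated convergence.

For the second, let $M^{(j)}$ be (2) with $\eta=1/j$ and noise density proportional to $(1+j^2|u|^2)^{-d}$. Lemma A.1 gives $\ell_n\le C_j/n$. Consecutive mechanisms again have bounded density ratios. Combine them as in the proof of Theorem 4.2, part 1, delaying each transition until the resulting bound on $n\ell_n$ is below all later $\omega_n$. The added noise is then $o_p(n^{-1/2})$. ∎

**Proof of Proposition 4.5.** Put $\lambda=2\kappa/d$ and $\rho=\sqrt\lambda-\sqrt{\lambda-1}<1$, so that $(1+\rho^2)^2=4\lambda\rho^2$. Since $(1+\rho^2)^{-1}=\frac12(1+\sqrt{1-1/\lambda})$, it suffices to show that $\mathbb E|K|^2/d\to\rho^2$. Constants in this proof do not depend on $d$.

Let $y=rF'/F$ on $(0,R]$ and $z=rF'/(1-F)$ on $[R,\infty)$. Write $Q(r,v)=(d+r^2)v-2\kappa r^2$. Lemma 4.1 gives
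$$ry'=Q(r,y)-y^2,\qquad rz'=Q(r,z)+z^2,$$
with $y(0+)=d$, $y(R)=z(R)$ and $z(\infty)=2\kappa$. We need two properties of these functions.

First, on $(0,R)$ the radial density satisfies
$$(r^{d-1}e^{-r^2/2}k')'=-(2\kappa-d)r^{d-1}e^{-r^2/2}k .$$
So $k$ decreases, and $0<y\le d$. At a critical point of $y$ we have $(ry')'=2r(y-2\kappa)<0$. Thus $y$ has no interior local minimum, and $y\ge y(R)$.

Second, the positive root $z_+(r)$ of $Q(r,z)+z^2=0$ increases in $r$ and is less than $2\kappa$. If $z$ were ever below $z_+$, it would decrease from then on, contradicting its limit. So $z\ge z_+$, and $z$ is nondecreasing.

We now locate $R$. For fixed small $\delta>0$ and $r/\sqrt d\in[\rho+\delta,\rho+2\delta]$, the equation for $y$ gives
$$ry'\le(d+r^2)^2/4-2\kappa r^2\le-c_\delta d^2 .$$
Since $0<y\le d$, this forces $R<(\rho+2\delta)\sqrt d$ for large $d$.

For the reverse bound, let $v_0=d(1+\rho^2)/2<d$. The function $Q(r,v_0)$ decreases in $r$ and equals $v_0^2$ at $r=\rho\sqrt d$. If $R<\rho\sqrt d$, then $y$ cannot fall below $v_0$. Hence $z\ge v_0$ on $[R,\infty)$. For some $\delta>0$ independent of $d$, we have $Q(r,v_0)\ge0$ for $r\le(\rho+\delta)\sqrt d$. On this range $rz'\ge z^2$, so $z$ blows up before $\log r$ increases by more than $1/v_0$. This is impossible for large $d$. We conclude that $R/\sqrt d\to\rho$.

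Finally, both $y$ and $z$ are at least $z_+(R)\ge cd$. Therefore
$$F(r)\le\tfrac12(r/R)^{cd}\quad(r\le R),\qquad1-F(r)\le\tfrac12(R/r)^{cd}\quad(r\ge R).$$
These bounds give $\mathbb E|K|^2/R^2\to1$, as required. ∎
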